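# On approximate non-negative integer solutions to large systems of Gaussian linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $N$ Gaussian linear equations in $\alpha N$ unknowns has non-negative real solutions above the critical ratio $\alpha_c$ found by Landmann and Engel. Population sizes, however, are integers. We ask how well the system can be solved by non-negative integers of mean size $K$. Assume that the coefficients have positive mean, that $\alpha>\alpha_c$, and that $K\to\infty$ with $\log K=o(N/\log N)$. We prove that the minimal residual norm is asymptotic to a constant times $NK^{1-\alpha}$, and we determine the constant. It is fixed by the typical volume of the polytope of real solutions. More generally, there is a sharp transition in whether the residual can be placed in a prescribed small set. Its location depends on the volume of the set and not on its shape.

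## 1. Introduction

Balance conditions in ecological and chemical networks are linear equations whose unknowns cannot be negative. Landmann and Engel [1] studied such systems with Gaussian coefficients. Using Farkas' lemma and the replica method, they located a transition from an unsolvable to a solvable phase, which also underlies a transition in MacArthur's model of resource competition [3]. They later computed the minimal residual norm in the unsolvable phase [2]. In the solvable phase this norm is zero and carries no information.

This changes if the unknowns count individuals or molecules. An integer vector almost surely leaves a residual, and one may ask how large the populations must be for it to become negligible. Rounding a real solution gives errors that do not decrease as the populations grow. Sharp results for discrete unknowns mostly concern binary variables or symmetric problems, in which the average number of solutions gives the threshold [7–9]. Here the unknowns range over more and more values, and positivity correlates all solutions. The average volume of real solutions is then exponentially larger than the typical one.

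We answer the question throughout the solvable phase of the Gaussian model, for mean population sizes $K\to\infty$ with $\log K=o(N/\log N)$. The best residual decays as $K^{1-\alpha}$, with a prefactor set by the entropy of the real solutions. Balancing every equation to within half a unit becomes possible at a sharp value of $K$, of order $N^{1/(2\alpha-2)}$. The proofs do not use the replica trick.

Section 2 defines the problem and states the result. The typical volume of real solutions is computed in Section 3, and Section 4 shows that it determines the transition for integer solutions. Section 5 treats special cases and related work. Section 6 compares the result with the annealed estimate and with the unsolvable phase, and Section 7 concludes.

## 2. Problem and notation

Let $M=\lfloor\alpha N\rfloor$. As in [1], the $M\times N$ matrix $\hat a$ has Gaussian entries with mean $A$ and variance $\sigma^2$. The vector $\mathbf b\in\mathbb R^N$ has Gaussian entries with mean $B$ and variance $\gamma^2/N$. All entries are independent, and $A,B,\sigma>0$ and $\gamma\ge0$ are fixed. Put
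$$\zeta=\Big(\frac{\sigma B}{\gamma A}\Big)^2\in(0,\infty],\qquad \tau^2=\frac{\alpha}{\zeta}.$$

The components of a non-negative solution of $\hat a^T\mathbf x=\mathbf b$ have average close to $B/(AM)$. Populations of mean size $K$ therefore correspond to the right-hand side $\mathbf b_K=(KAM/B)\,\mathbf b$. For a set $U\subset\mathbb R^N$ of tolerated errors we define
$$\mathcal N(U)=\#\{\mathbf n\in\mathbb Z_{\ge0}^M:\ \hat a^T\mathbf n-\mathbf b_K\in U\}.\tag{1}$$

We write $|\cdot|$ for the Euclidean norm of a vector and for the volume of a set. "With high probability" means with probability tending to one as $N\to\infty$. Positive constants $c,C$ do not depend on $N$ or $K$ and may change from line to line.

For a standard Gaussian variable $g$ let
$$H(\kappa)=\mathbb P(g>\kappa),\qquad J(\kappa)=\mathbb E(g-\kappa)_+,\qquad I(\kappa)=\mathbb E(g-\kappa)_+^2=H(\kappa)-\kappa J(\kappa).$$
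The critical line of [1] is given by
$$\alpha_cH(\kappa_c)=1,\qquad 1-\zeta\kappa_c^2=\alpha_cI(\kappa_c),\qquad\kappa_c>0,\tag{2}$$
with $\kappa_c=0$ and $\alpha_c=2$ if $\zeta=\infty$. For $\alpha>1$ define $\kappa_0$ by $\alpha H(\kappa_0)=1$. The function $J/H$ is positive and decreasing, so $\alpha>\alpha_c$ is equivalent to $\kappa_0>\tau^2J(\kappa_0)$, that is, to
$$\alpha\big(I(\kappa_0)+\tau^2J(\kappa_0)^2\big)<1.\tag{3}$$
In particular $\alpha>2$ in the solvable phase.

To describe the entropy, let $\psi(t)=\log\int_0^\infty e^{tx-x^2/2}\,dx$. Consider the following equations for $s>0$ and $\kappa\in\mathbb R$, in which $w:=\mathbb E\,\psi'(sg-\kappa)$:
$$\alpha\,\mathbb E\,\psi''(sg-\kappa)=1,\qquad s^2=\alpha\big(\mathbb E\,[\psi'(sg-\kappa)^2]+\tau^2w^2\big).\tag{4}$$
We will show that they have a solution for $\alpha>\alpha_c$, and that every solution gives the same value of
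$$\Sigma(\alpha,\zeta)=\alpha\,\mathbb E\,\psi(sg-\kappa)-\frac{s^2}{2}+\alpha\kappa w-\frac{\alpha\tau^2w^2}{2}-(\alpha-1)\log w+\frac12\log\frac{e}{2\pi}.\tag{5}$$

**Theorem.** *Let $\alpha>\alpha_c(\zeta)$, and let $K=K_N\to\infty$ with $\log K=o(N/\log N)$. Let $U=U_N$ be non-random measurable subsets of the ball of radius $N\sqrt K$ about the origin. Put*
$$\chi_N=\frac1N\log|U|+(\alpha-1)\log K-\log(\sigma\sqrt N)+\Sigma(\alpha,\zeta).\tag{6}$$

1. *If $\limsup\chi_N<0$, then $\mathcal N(U)=0$ with high probability.*
2. *If $\liminf\chi_N>0$, then $\frac1N\log\mathcal N(U)-\chi_N\to0$ in probability. In particular, $\mathcal N(U)>0$ with high probability.*

For the proof we rotate $\mathbb R^N$ so that $(1,\dots,1)$ points along the first axis $e_1$. We also divide the equations by $K\sigma\sqrt M$ and put $x=\mathbf n/K$. The matrix and the right-hand side become
$$G=W+\theta\,e_1\mathbf 1^T,\qquad \beta=\theta M e_1+\tau_Nz,\qquad \theta=\frac A\sigma\sqrt{\frac NM},\qquad\tau_N^2=\frac{M}{\zeta N}.\tag{7}$$
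Here $W$ is an $N\times M$ matrix of independent centred Gaussians of variance $1/M$, and $z$ is an independent standard Gaussian vector. The set $U$ becomes a set $U'$ inside the ball of radius $C\sqrt{N/K}$. We then count the $x\in K^{-1}\mathbb Z^M_{\ge0}$ with $Gx-\beta\in U'$.

The index $\perp$ denotes omission of the first component or row. The first equation has a different scale from the others, so we also use the norm
$$\|y\|=\frac{|y_1|}{N}+\frac{|y_\perp|}{\sqrt N}.$$
Finally, the real solutions are measured by
$$V(y)=\frac{\operatorname{vol}_{M-N}\{x\ge0:Gx=y\}}{\sqrt{\det GG^T}},\qquad\text{so that}\qquad\int_{x\ge0}f(Gx)\,dx=\int f(y)V(y)\,dy.\tag{8}$$

## 3. Typical volume of real solutions

In this section we show that, for $\alpha>\alpha_c$,
$$\frac1N\log V(\beta)\ \longrightarrow\ \Sigma+\frac12\log\alpha\qquad\text{in probability.}\tag{9}$$
The argument uses only that $M/N\to\alpha$, that $\tau_N\to\tau$, and that $\theta$ has a positive limit.

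Formula (9) is of Gardner type [14]. The use of log-concavity to control overlaps is due to Shcherbina and Tirozzi [15], see also [16]. The Hamilton–Jacobi view of the interpolation goes back to Guerra [17].

### 3.1. Existence of the order parameters

The function $\psi''$ increases strictly from $0$ to $1$ [13], and $\psi'(t)-t_+$ is bounded. The first equation in (4) therefore defines a continuous function $\kappa(s)$ for $s\ge0$. Since $\mathbb E\,\psi''(s(g-k))\to H(k)$ for each $k$, we have $\kappa(s)/s\to\kappa_0$ as $s\to\infty$.

Along this curve, the right side of the second equation is positive at $s=0$. Its ratio to $s^2$ tends to the left side of (3), which is less than one. By continuity, (4) has a solution. We fix an arbitrary one. Since (9) will be proved for this choice, the value (5) does not depend on it.

### 3.2. Geometry near the right-hand side

The following properties hold with high probability.

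* **(P1)** $\|W\|_{\rm op}\le2$, $\|\beta\|\le C$, $\beta_1=\theta M(1+o(1))$, and $G_{1\mu}=\theta(1+o(1))$ uniformly in $\mu$.
* **(P2)** If $x\ge0$ and $\|Gx-\beta\|\le c$, then $c\sqrt N\le|x|\le C\sqrt N$.
* **(P3)** If $\|y-\beta\|\le c$ and $\|y'-\beta\|\le c$, then $V(y)\ge e^{-CN\|y-y'\|}\,V(y')$.

Property (P1) is standard. For the other two we use Gordon's inequality in the following form [18]. Let $\Gamma,g,h$ have independent standard Gaussian entries, let $X,Y$ be compact, and let $f$ be continuous. Then for every real $t$,
$$\mathbb P\Big(\min_{u\in X}\max_{v\in Y}\,[u\cdot\Gamma v+f(u,v)]<t\Big)\le2\,\mathbb P\Big(\min_{u\in X}\max_{v\in Y}\,[\,|v|\,h\cdot u+|u|\,g\cdot v+f(u,v)]\le t\Big).\tag{10}$$

*Proof of (P2).* This is the usual Kashin-type argument. By (P1), $\sum_\mu x_\mu$ is of order $M$, which gives the lower bound. Let $X$ be the set of non-negative unit vectors with $\sum x_\mu\le c_0\sqrt M$. For $x\in X$ and $k>0$,
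$$-h\cdot x\le kc_0\sqrt M+|(-h-k)_+|.$$
With high probability this is at most $\sqrt N/2$, if we choose first $k$ large and then $c_0$ small. Taking for $Y$ the unit sphere, (10) gives $|W_\perp x|\ge c$ on $X$. Hence every $x\ge0$ satisfies $\sum x_\mu\ge c_0\sqrt M|x|$ or $|W_\perp x|\ge c|x|$. Either alternative gives the upper bound.

*Proof of (P3).* Condition on $z$ and on the first row of $G$. Apply (10) with $X$ the unit sphere of $\mathbb R^{N-1}$, with $Y$ the simplex
$$Y_0=\{x\ge0:(Gx)_1=\theta M\},$$
and with $f(u,x)=-\sqrt M\,u\cdot\beta_\perp$. In the auxiliary problem choose $x\in Y_0$ proportional to $(g-\kappa_0)_+$. Its value is then at least
$$g\cdot x-\big|\,|x|h-\sqrt M\beta_\perp\big|=\frac{M}{J}\Big(\frac1\alpha-\sqrt{\frac{I+\tau^2J^2}{\alpha}}+o(1)\Big),$$
where $I$ and $J$ are evaluated at $\kappa_0$. By (3) this is at least $cM$. So the convex set $W_\perp Y_0$ contains the ball of radius $c\sqrt N$ about $\beta_\perp$. By rescaling, the cone $G\mathbb R^M_{\ge0}$ contains all $y$ with $\|y-\beta\|\le c_1$, for some $c_1>0$.

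Now let $y\ne y'$ be within $c_1/8$ of $\beta$, and put $\vartheta=2\|y-y'\|/c_1\le\frac12$. The point $y'+(y-y')/\vartheta$ lies in the cone, so it equals $Gx''$ for some $x''\ge0$. The map $x\mapsto(1-\vartheta)x+\vartheta x''$ sends solutions for $y'$ to solutions for $y$. Thus $V(y)\ge(1-\vartheta)^{M-N}V(y')$, which proves (P3).

### 3.3. A regularized volume

Let $h\in\mathbb R^M$ be an independent standard Gaussian vector, and put $N'=N-1$. For $t\in[0,1]$ and $\xi=(\Delta,u,v,E,\lambda)\in(0,\infty)^4\times\mathbb R$ define
$$R(x)=\frac{\sqrt t\,W_\perp x-\sqrt u\,z_\perp}{\Delta},\qquad \mathcal E(x)=\frac\Delta2|R(x)|^2+\frac E2|x|^2-(\sqrt v\,h-\lambda\mathbf 1)\cdot x,$$
$$Z=(2\pi\Delta)^{-N'/2}\int_{x\ge0}e^{-\mathcal E(x)}dx,\qquad F(t,\xi)=\frac1M\,\mathbb E\log Z.$$
Brackets $\langle\cdot\rangle$ denote the corresponding Gibbs average, and $x,x'$ are independent samples from the Gibbs measure. In this subsection $\xi$ stays in a compact set, on which constants may depend.

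*Regularity and concentration.* We write $\lesssim$ for inequality up to a polynomial in $\|W\|_{\rm op}+(|z|+|h|)/\sqrt M$. All moments of this variable are bounded. The energy is strongly convex on a convex domain, so the Brascamp–Lieb inequality [19] gives
$$|\langle f_1f_2\rangle-\langle f_1\rangle\langle f_2\rangle|\le E^{-1}\langle|\nabla f_1|^2\rangle^{1/2}\langle|\nabla f_2|^2\rangle^{1/2}.\tag{11}$$
Scale invariance of the orthant gives $\langle x\cdot\nabla\mathcal E\rangle=M$. Since $x\cdot\nabla\mathcal E(x)\ge E|x|^2+x\cdot\nabla\mathcal E(0)$, it follows that $\langle|x|^2\rangle\lesssim M$. Then (11) yields $\langle|x|^4\rangle\lesssim M^2$.

The first and second $\xi$-derivatives of $\mathcal E$ are quadratic polynomials in $x$. They have size $\lesssim M+|x|^2$ and gradient $\lesssim\sqrt M+|x|$. By (11), the first and second $\xi$-derivatives of $F$ are therefore bounded uniformly in $N$ and $t$.

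Next let $\partial$ be the derivative along a unit vector in the space of the standard Gaussian variables $(\sqrt MW_\perp,z_\perp,h)$. Then
$$|\partial\mathcal E|\lesssim\sqrt M+|x|^2/\sqrt M,\qquad|\nabla_x\partial\mathcal E|\lesssim1+|x|/\sqrt M.$$
Hence $|\partial\log Z|\lesssim\sqrt M$. If $f$ is one of $|x|^2/M$, $x\cdot x'/M$ and $\mathbf 1\cdot x/M$, then (11) gives $|\partial\langle f\rangle|\lesssim M^{-1/2}$. The Gaussian Poincaré inequality and (11) now show that these three observables, and also $M^{-1}\log Z$, have total variance $O(1/M)$.

*The evolution equation.* Introduce $\bar x=\mathbb E\langle\mathbf 1\cdot x\rangle/M$ and
$$Q=\frac{\mathbb E\langle|x|^2\rangle}{M},\qquad q=\frac{\mathbb E|\langle x\rangle|^2}{M},\qquad\hat Q=\frac{\mathbb E\langle|R|^2\rangle-N'/\Delta}{M},\qquad\hat q=\frac{\mathbb E|\langle R\rangle|^2}{M}.$$
Differentiation and Gaussian integration by parts give
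$$\nabla_\xi F=\Big(\frac{\hat Q}{2},\ \frac{\hat Q-\hat q}{2},\ \frac{Q-q}{2},\ -\frac Q2,\ -\bar x\Big),\tag{12}$$
$$\partial_tF=\frac1{2M^2}\,\mathbb E\Big\langle|x|^2\big(|R(x)|^2-N'/\Delta\big)-(x\cdot x')\,R(x)\cdot R(x')\Big\rangle .$$
The overlaps of $x$ concentrate, and those of $R$ have bounded second moments. Therefore, uniformly,
$$\partial_tF=\tfrac12(Q\hat Q-q\hat q)+o(1)=:\mathcal H(\nabla_\xi F)+o(1).\tag{13}$$
By (12), $\mathcal H$ is a fixed quadratic form with gradient $(Q-q,\ q,\ \hat q,\ \hat q-\hat Q,\ 0)$.

*Integration along a line.* Put $\Delta_0=1/(\alpha w^2)$ and $q_0=\mathbb E\,[\psi'(sg-\kappa)^2]/w^2$, and let
$$\xi(t)=\big((1-t)\Delta_0,\ \ \tau^2+(1-t)q_0,\ \ (1-t)s^2w^2,\ \ (1-t)w^2,\ \ \kappa w\big).$$
At $t=0$ the integral $Z$ factorizes. Using (4), we find in the limit $N\to\infty$ that
$$Q-q=\Delta_0,\qquad q=q_0,\qquad\hat q=s^2w^2,\qquad\hat q-\hat Q=w^2,\qquad\bar x=1 .$$
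Let $p$ be the corresponding limit of $\nabla_\xi F(0,\xi(0))$. Then $\dot\xi=-\nabla\mathcal H(p)$, and
$$\mathcal H(p)=\frac{\tau^2w^2}{2}-\frac1{2\alpha},\qquad F_0:=\lim F(0,\xi(0))=\mathbb E\,\psi(sg-\kappa)-\log w-\frac{\log(2\pi\Delta_0)+s^2}{2\alpha}.\tag{14}$$

Fix $\eta>0$. For $t\le1-\eta$ and small $d\in\mathbb R^5$ consider
$$\Phi(t,d)=F(t,\xi(t)+d)-F_0+t\mathcal H(p)-p\cdot d .$$
Because $\mathcal H$ is quadratic, (13) becomes $\partial_t\Phi=\mathcal H(\nabla_d\Phi)+o(1)$. Put $\omega(t)=|\nabla_d\Phi(t,0)|$. The bound on second derivatives gives $|\nabla_d\Phi(t,d)|\le\omega(t)+C|d|$ and $|\Phi(0,d)|\le C|d|^2+o(1)$. Integrating in $t$,
$$|\Phi(t,d)|\le C|d|^2+C\int_0^t\omega^2+o(1).$$
By Taylor's formula, $d\cdot\nabla_d\Phi(t,0)$ obeys a bound of the same form. Choose $d=c\,\nabla_d\Phi(t,0)$ with $c$ small, which is allowed since $\omega$ is bounded. This gives $\omega(t)^2\le C\int_0^t\omega^2+o(1)$, so $\omega\to0$ by Gronwall's lemma. We conclude that for $t\le1-\eta$,
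$$\nabla_\xi F(t,\xi(t))\to p,\qquad F(t,\xi(t))\to F_0-t\mathcal H(p).\tag{15}$$

### 3.4. Removing the regularization

Take $t=1-\eta$ and $\xi=\xi(t)$, and let $N$ be large depending on $\eta$. Constants in this subsection do not depend on $\eta$. Let $\mathcal S$ be the set of $x\ge0$ with
$$|(Gx)_1-\theta M|\le\eta^{1/4}N,\qquad\Delta\,|R(x)|\le\eta^{1/4}\sqrt N .$$
By (15), $\mathbf 1\cdot x/M$ concentrates at $1$, and $\mathbb E\langle\Delta^2|R|^2\rangle=M\Delta^2\hat Q+N'\Delta\le C\eta N$. By (P1) and Markov's inequality, $\mathcal S$ carries at least half of $Z$ with probability at least $1-C\sqrt\eta$.

On $\mathcal S$ we have $\|Gx-\beta\|\le C\eta^{1/4}$. By (P2), the last two terms of $\mathcal E$ add up to $\lambda M+O(\eta^{1/4}N)$ there. The remaining factor of the integrand is the normalized Gaussian density of variance $\Delta$, evaluated at $\sqrt t\,(Gx)_\perp-\sqrt u\,z_\perp$. We integrate it using (8). By (P3), $V$ may be replaced by $V(\beta)$ at the cost of a factor $e^{O(\eta^{1/4}N)}$. Therefore
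$$\log Z=\log V(\beta)-\kappa wM+O(\eta^{1/4}N).$$
Let $N\to\infty$ and then $\eta\to0$. We find $M^{-1}\log V(\beta)\to F_0-\mathcal H(p)+\kappa w$ in probability. By (14) and (5), this is (9).

## 4. The transition point

By (9), we have $K^MV(\beta)\,|U'|=e^{N\chi_N+o(N)}$ in probability. The theorem thus says that the number of lattice points is a volume times the lattice density. The region in question can be far thinner than the lattice spacing, so this does not follow from rounding.

We use three independent parts of the randomness:

* most of the matrix fixes the volume;
* a small perturbation of the matrix scatters the images of the lattice points;
* a few reserved columns steer the result onto $\beta$.

Put
$$\delta=K^{-1/4},\qquad\ell=NK^{-1/8}+\log N.$$
The assumptions on $K$ give $\ell\log K=o(N)$. We reserve $2m$ columns, where $m\ge0$ will be chosen with $m\log K=o(N)$. The other $M'=M-2m$ columns form a matrix
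$$G'=G^0+\delta W^1,\qquad G^0=\sqrt{1-\delta^2}\,W^0+\theta e_1\mathbf 1^T,$$
where $W^0$ and $W^1$ are independent and have entries distributed like those of $W$.

Up to a scalar factor $1+o(1)$, the matrix $G^0$ has the form (7) with $M'$ columns. The associated right-hand side differs from $\beta$ by $o(1)$ in the norm $\|\cdot\|$. Hence (P1)–(P3) and (9) hold for $G^0$, $\beta$ and the corresponding volume function $V^0$. From now on we condition on such a $G^0$ and $\beta$.

### 4.1. Sums and integrals

Let $\|y_0-\beta\|=o(1)$ and $K^{-1/8}\le\varepsilon\le2K^{-1/8}$. Let $\mathcal B$ be the ball of radius $\varepsilon\sqrt N$ about $y_0$, and define
$$S=\{x\in K^{-1}\mathbb Z_{\ge0}^{M'}:G^0x\in\mathcal B\},\qquad D=K^{M'}V^0(y_0).$$
By (9), (P3) and $m\log K=o(N)$,
$$D\,|U'|=e^{N\chi_N+o(N)},\qquad D\ge e^{-CN}K^{M'}.\tag{16}$$
Denote by $\varphi_\omega$ the centred Gaussian density on $\mathbb R^N$ with covariance $\omega^2\,\mathrm{Id}$. We claim that
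$$\#S\ge e^{-C\ell}D\,|\mathcal B|\tag{17}$$
and that, for every $y\in\mathbb R^N$,
$$\sum_{x\in S}\ \sup_{K^{-1/2}\le\omega\le1}\varphi_\omega(y-G^0x)\le e^{C\ell}D .\tag{18}$$

To prove this we use the sheared cell
$$\Pi=\{u:\ 0\le u_1+\dots+u_j<1/K\ \text{ for all }j\le M'\}.$$
It has volume $K^{-M'}$, and its translates by $K^{-1}\mathbb Z^{M'}$ tile space. Every $u\in\Pi$ satisfies $|u_\mu|<1/K$ and $|\sum u_\mu|<1/K$. Consequently $|G^0u|\le C\sqrt N/K$.

A cell $x+\Pi$ can meet the orthant only if the lattice point $x$ is non-negative. So the cells with $x\in S$ cover
$$\{x\ge0:|G^0x-y_0|\le(\varepsilon-C/K)\sqrt N\}.$$
By (8) and (P3), this set has volume at least $e^{-C\ell}V^0(y_0)|\mathcal B|$. This proves (17).

For (18), first fix $\omega$. The points $\tilde x=x+u+\mathbf 1/K$, with $x\in S$ and $u\in\Pi$, fill disjoint cells in the orthant. They satisfy $\|G^0\tilde x-y_0\|\le C\varepsilon$. Put $\tilde y=y+G^0\mathbf 1/K$ and $\nu=K^{-1/2}$. Then
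$$|y-G^0x|^2\ge\frac{|\tilde y-G^0\tilde x|^2}{1+\nu}-\frac{|G^0u|^2}{\nu},$$
and hence
$$\varphi_\omega(y-G^0x)\le e^{CN/\sqrt K}\,\varphi_{\omega\sqrt{1+\nu}}(\tilde y-G^0\tilde x).$$
Average over $u$, sum over $x$, and apply (8) and (P3). This gives the bound for fixed $\omega$.

Finally, $\varphi_\omega\le e\,\varphi_{\omega'}$ whenever $\omega\le\omega'\le(1+1/N)\omega$. The supremum in (18) is therefore controlled by $O(N\log K)$ values of $\omega$. This factor is absorbed in $e^{C\ell}$.

### 4.2. Upper bound on the number of solutions

Take $m=0$, $y_0=\beta$ and $\varepsilon=K^{-1/8}$. With high probability $\|W^1\|_{\rm op}\le2$ and (P2) holds for $G$. Any solution $x$ then satisfies $|G^0x-\beta|\le C\delta\sqrt N$, so it belongs to $S$.

For fixed $x\in S$, the vector $\delta W^1x$ has density $\varphi_\omega$ with $\omega=\delta|x|/\sqrt M$. By (P2) for $G^0$, this $\omega$ lies in $[K^{-1/2},1]$. By (18), the expected number of solutions in $S$ is at most $e^{C\ell}D|U'|$. With (16) and Markov's inequality we obtain, with high probability,
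$$\mathcal N(U)\le e^{N\chi_N+o(N)} .$$
This proves the first part of the theorem and the upper bound in the second.

### 4.3. Reaching a subexponential fraction of targets

Now assume $\liminf\chi_N>0$, so that $D|U'|\ge1$. Choose
$$m=\Big\lceil\sqrt{\frac{\ell N}{\log K}}\,\Big\rceil,\qquad L=\frac1K\Big\lceil K^{7/8}\sqrt{\frac Mm}\,\Big\rceil,\qquad\varepsilon=L\sqrt{\frac mM},\qquad y_0=\beta-\theta mL\,e_1 .$$
Then $m/\ell\to\infty$ and $m\log K=o(N)$. Moreover, $\varepsilon$ and $y_0$ meet the conditions of Section 4.1.

The unreserved columns reach all targets in
$$T=\bigcup_{x\in S}(G'x-U').$$
We bound $|T|$ by counting collisions, as in the leftover hash lemma [20]. Let $k$ be the density of the difference of two independent uniform points of $U'$, so that $k\le1/|U'|$. The Cauchy–Schwarz inequality, applied to the sum of the indicator functions of the sets $G'x-U'$, gives
$$|T|\ge\frac{(\#S)^2}{\sum_{x,x'\in S}k(G'(x-x'))}.\tag{19}$$
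For $x\neq x'$, the average of a term over $W^1$ equals $(k*\varphi_{\delta\rho})(G^0(x-x'))$, where $\rho=|x-x'|/\sqrt M\le C$. Fix $x$ and split the sum over $x'$ into three ranges.

*Distant pairs, $\rho\ge\delta$.* Here $K^{-1/2}\le\delta\rho\le1$. By (18) the contribution is at most $e^{C\ell}D$.

*Intermediate pairs, $K^{-9/8}\le\rho<\delta$.* A shell $\rho_0\le\rho<2\rho_0$ contains at most $(C(1+K\rho_0))^{M'}$ lattice points. Each contributes at most $(\delta\rho_0)^{-N}$. The total for the shell is at most
$$C^NK^{M'}\delta^{M'-2N}\quad\text{if }\rho_0\ge1/K,\qquad\qquad C^NK^{11N/8}\quad\text{if }\rho_0<1/K .$$
Since $M'/N\to\alpha>2$ and $K\to\infty$, both bounds are below $e^{-N}D$ by (16). There are $O(\log K)$ shells.

*Close pairs, $\rho<K^{-9/8}$, including $x'=x$.* The integer vector $K(x-x')$ has squared length at most $MK^{-1/4}$, and therefore also $\ell^1$-norm at most $MK^{-1/4}$. The number of such vectors is at most $\exp(CMK^{-1/4}\log K)\le e^{C\ell}$. Each contributes at most $1/|U'|\le D$.

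The denominator of (19) thus has mean at most $e^{C\ell}D\,\#S$. Markov's inequality and (17) give $|T|\ge e^{-C\ell}|\mathcal B|$ with high probability.

When $\|W^1\|_{\rm op}\le2$, the set $T$ lies within distance $(\varepsilon+C\delta)\sqrt N$ of $y_0$. At such distances, Stirling's formula gives $\varphi_\varepsilon(y-y_0)\ge e^{-C\ell}/|\mathcal B|$. Hence, with high probability,
$$\int_T\varphi_\varepsilon(y-y_0)\,dy\ge e^{-C\ell}.\tag{20}$$

### 4.4. Reaching the given target

It remains to pass from the small probability in (20) to a probability close to one. Completing a partial covering by a few extra translations is an idea of Rogers [21]. We implement it with Neeman's extension of Borell's noise stability theorem [22]:

> Let $X_1,\dots,X_k$ be jointly Gaussian standard vectors in $\mathbb R^N$ with $\mathbb E\,X_iX_j^T=c_{ij}\,\mathrm{Id}$ and all $c_{ij}\ge0$. Among measurable sets $A_1,\dots,A_k$ of given Gaussian measures, $\mathbb P(X_i\in A_i\text{ for all }i)$ is maximal for parallel half-spaces $\{X:X\cdot e_1\le t_i\}$.

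The matrix $(c_{ij})$ may be singular, as one sees by adding independent noise that tends to zero.

Arrange the reserved columns in pairs and write them as $\theta e_1+g_{j,i}/\sqrt M$, with $j\le m$ and $i\in\{1,2\}$. They are independent of $T$. For $\iota\in\{1,2\}^m$, give the coefficient $L$ to column $\iota_j$ of each pair, and zero to the other column. This is admissible because $KL$ is a positive integer. The unreserved columns must then reach the target
$$y_0-\varepsilon X_\iota,\qquad X_\iota=\frac1{\sqrt m}\sum_{j=1}^mg_{j,\iota_j}.$$
So a solution exists as soon as one of these $2^m$ points lies in $T$.

The $X_\iota$ are standard Gaussian vectors with non-negative correlations. Apply Neeman's theorem with every $A_\iota$ equal to $\{X:y_0-\varepsilon X\notin T\}$. By (20), the matching half-space has $t_\iota\le\sqrt{2C\ell}$. The probability that all points miss $T$ is therefore at most
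$$\mathbb P\Big(\frac1{\sqrt m}\sum_{j=1}^m\max(g_{j,1}\cdot e_1,\ g_{j,2}\cdot e_1)\le\sqrt{2C\ell}\Big).$$
The normalized sum has mean $\sqrt{m/\pi}$ and variance less than one. Since $m/\ell\to\infty$, this probability tends to zero. Hence $\mathcal N(U)>0$ with high probability.

To obtain the count, fix a small $\eta>0$. Divide $U$ into $\lfloor e^{N(\chi_N-\eta)}\rfloor$ disjoint parts of equal volume. For each part, the quantity (6) is at least $\eta$. Apply the existence statement to the part that is least likely to be reached. It follows that all parts are reached with probability $1-o(1)$, uniformly.

By Markov's inequality, at least half of the parts are reached with high probability. Different parts are reached by different vectors $\mathbf n$. Since $\eta$ is arbitrary, the proof of the theorem is complete. ∎

## 5. Special cases

In Sections 5.1 and 5.2 we keep the assumptions $\alpha>\alpha_c$, $K\to\infty$ and $\log K=o(N/\log N)$.

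### 5.1. The residual norm

Let $r_K=\min|\hat a^T\mathbf n-\mathbf b_K|$, the minimum being over $\mathbf n\in\mathbb Z_{\ge0}^M$. A ball of radius $r$ has volume $(2\pi er^2/N)^{N/2}e^{o(N)}$. Applying the theorem to balls gives, in probability,
$$r_K=(1+o(1))\,\frac{\sigma\,e^{-\Sigma(\alpha,\zeta)}}{\sqrt{2\pi e}}\ \frac{N}{K^{\alpha-1}} .\tag{21}$$
Doubling the populations thus divides the best residual by $2^{\alpha-1}$, although the right-hand side doubles. For $\gamma=0$, the case related in [1] to the storage problem of a perceptron, (21) holds for every $\alpha>2$.

### 5.2. Resource competition

In MacArthur's model each equation balances the consumption of one resource against its influx. It is then natural to bound every error separately. Applying the theorem to cubes gives
$$\min_{\mathbf n\in\mathbb Z_{\ge0}^M}\ \max_i\big|(\hat a^T\mathbf n-\mathbf b_K)_i\big|=(1+o(1))\,\frac{\sigma e^{-\Sigma}\sqrt N}{2K^{\alpha-1}} .$$
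Balancing all resources to within half a unit therefore has the sharp threshold
$$K_c=\big(\sigma e^{-\Sigma}\sqrt N\big)^{1/(\alpha-1)} .\tag{22}$$
For each fixed $\eta\in(0,1)$, with high probability this is impossible at $K=(1-\eta)K_c$. At $K=(1+\eta)K_c$ it is possible in exponentially many ways. These statements concern Gaussian metabolic strategies. We have not proved them for the zero–one strategies of [3].

### 5.3. Relation to discrete perceptrons and integer programs

The closest analogue of (21) is the result of Turner, Meka and Rigollet [7] on balancing Gaussian vectors with signs, when the number of equations is much smaller than the number of unknowns. With proportionally many constraints one obtains the symmetric binary perceptron [8, 9]. In both problems the threshold is given by the average number of solutions. This fails for the asymmetric binary perceptron, where a conditional moment calculation is needed [11].

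For unbounded integers, Chandrasekaran and Vempala [4] locate the feasibility transition of random polytopes up to constant factors. Altschuler, Ascoli and Perkins [6] study satisfiability and freezing for integer vectors whose components are typically of order one. The estimates of Borst, Dadush and Mikulincer [5] and of Barvinok and Hartigan [12] require many more unknowns than equations.

The present theorem gives a sharp constant with proportionally many equations, growing unknowns and a positivity constraint. Sharpness in related problems can be derived from concentration of the optimum [10]. For $r_K$, the Gaussian Lipschitz bound on the fluctuations is of order $K\sqrt N$. At the threshold (22) this far exceeds $r_K$ itself, which is why Section 4.4 is needed.

## 6. Comparison with the annealed estimate and the unsolvable phase

The entropy $\Sigma$ cannot be obtained by averaging the volume. Let $V_{\rm ann}$ be the average of $V(\beta)$ over $W_\perp$ and $z_\perp$, with the first equation held fixed. For $\alpha>\alpha_c$ we have, with high probability,
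$$V(\beta)\le e^{-cN}V_{\rm ann}.\tag{23}$$

To see this, write $x=\bar x\mathbf 1+x^\circ$ with $x^\circ\perp\mathbf 1$. By (P1) and (P2), only vectors with $\bar x=1+o(1)$ and $|x^\circ|^2\le CM$ contribute to $V(\beta)$. For these vectors,
$$y:=\frac{M(\bar x^2+\tau_N^2)}{|x^\circ|^2}\ge c.$$
Condition on typical values of $W_\perp\mathbf 1$ and $z_\perp$. This multiplies the density of $W_\perp x-\beta_\perp$ at zero by
$$\exp\Big(-\frac{N'}{2}\big[(1+o(1))\,y-\log(1+y)\big]\Big)\le e^{-cN}.$$
Integration over $x$ and Markov's inequality give (23).

For $\alpha<\alpha_c$, large populations do not help. Apply (10) with the minimum taken over the simplex $Y_0$ and the maximum over the unit sphere, and put $\rho=|x|/\sqrt M\ge1-o(1)$. We have $-h\cdot x\le\kappa_c\sum x_\mu+|(-h-\kappa_c)_+|\,|x|$. Up to relative errors $o(1)$ in each term, the auxiliary value divided by $M$ is therefore at least the minimum over $\rho$ of
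$$\sqrt{\frac{\rho^2+\tau^2}{\alpha}}-\kappa_c-\rho\sqrt{I(\kappa_c)}\ \ge\ \sqrt{\frac{\rho^2+\tau^2}{\alpha}}\,\Big(1-\sqrt{\zeta\kappa_c^2+\alpha I(\kappa_c)}\Big).$$
Here we used the Cauchy–Schwarz inequality, and $\zeta\kappa_c^2$ is read as zero if $\zeta=\infty$. By (2) the right side is bounded below by a positive constant.

After rescaling, $|Gx-\beta|\ge c\sqrt N$ for all $x\ge0$. Thus $r_K\ge cNK$ with high probability, in agreement with the real residual computed in [2]. On crossing the critical line, the dependence of $r_K$ on $K$ changes from at least linear growth to the decay $K^{1-\alpha}$.

## 7. Conclusion

For Gaussian coefficients and mean population sizes $K\to\infty$ with $\log K=o(N/\log N)$, we have determined how accurately a large linear system in the solvable phase can be satisfied by non-negative integers. The answer is governed by the typical volume of the real solutions. The residual norm, which vanishes for real unknowns in this phase, becomes a direct measure of their entropy once the unknowns are discrete.

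Three questions are left open. For bounded $K$, sums can no longer be replaced by integrals, and a discrete entropy will be needed. For zero–one coefficients and integer right-hand sides, one expects (22) to be the threshold for exact integer solutions, but Section 4.4 relies on Gaussian columns. Finally, the proof gives no efficient way to find the solutions, and we do not know which residuals can be reached in polynomial time.
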